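\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{A necessary and sufficient condition for information maximizers\\ to converge to the properly constrained reference prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
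When the Jeffreys prior $J$ is improper, Van Biesbroeck proposed $Jg^{1/\alpha}$ as the reference prior for the $\alpha$-divergence under a constraint on the moment of a function $g$. His argument concerns the large-sample limit of the mutual information, for fixed densities on fixed compact sets. We maximize the mutual information of $k$ observations itself, over all probability measures with a prescribed moment, on the whole parameter space or on growing subsets. Under a tail condition on $g$, and for levels of the constraint that are not exponentially small, we give a necessary and sufficient condition for all asymptotic maximizers to converge to $Jg^{1/\alpha}$, proper or not. Below a critical level, part of the mass escapes to the boundary. Above it, the limit is a truncated prior. We also treat several constraints and prove the convergence of posteriors.
\end{abstract}

\section{Introduction}

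A Bayesian analysis needs a prior even when little is known about the parameter. Reference prior theory \cite{Bernardo,BBS} selects the prior under which the data are expected to be most informative. In regular models this principle leads to the Jeffreys prior $J$, whether information is measured by the Kullback--Leibler divergence \cite{CB94} or by an $\alpha$-divergence with $0<\alpha<1$ \cite{Liu,VB23}. That prior often has infinite mass, and its posterior can have infinite mass too.

Van Biesbroeck \cite{VB} proposed to correct its tails by constraining the moment of a positive function $g$. His Theorems 4.7 and 4.8 designate
\[
\pi^\ast\propto Jg^{1/\alpha}
\]
as the resulting reference prior, respectively when it is proper and when it may be improper. They are obtained by letting the sample size tend to infinity for each fixed density on a fixed compact set, and by maximizing afterwards. Baillie, Van Biesbroeck and Gauchy \cite{BVG} then approximated $\pi^\ast$ numerically. Their algorithm maximizes the information of a finite sample, on the whole parameter space, with the moment of $g$ set to its value under $\pi^\ast$. To our knowledge, it has not been proved that the solutions of this problem approach $\pi^\ast$.

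The closest results of that kind concern the Kullback--Leibler divergence and a proper Jeffreys prior. Scholl \cite{Scholl} proved that unconstrained finite-sample maximizers converge weakly to the Jeffreys prior. Yang and Combes \cite{YC} obtained the maximal information under a moment constraint on a bounded set, where an exponential tilt of $J$ is asymptotically optimal. Loss of mass and improper limits do not occur in these settings.

This paper determines the limits of the constrained finite-sample problem when $J$ is improper. The competing priors are arbitrary probability measures, which may be discrete and may change with the sample size. Our main result, Theorem~\ref{thm:main}, characterizes the levels of the constraint for which all asymptotic maximizers converge to $\pi^\ast$. It covers the proper and improper cases together and assumes nothing about the positivity of the maximizers. On slowly growing compact sets, it applies to every function $g$ allowed in \cite[Theorems 4.7 and 4.8]{VB}. Some condition on the levels is unavoidable, and we explain why those two statements do not hold literally without one. Theorem~\ref{thm:fixed} gives the limit at every non-zero interior level, for any finite number of constraints. Theorem~\ref{thm:whole} says exactly which functions $g$ can be used on the whole parameter space, for a class of models that includes location and location--scale families.

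Sections~\ref{sec:framework} and~\ref{sec:defs} introduce the model and the optimization problem. The results are stated in Section~\ref{sec:results}, discussed in Section~\ref{sec:discussion} and applied in Section~\ref{sec:examples}. Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:conclusion} concludes.

\section{Bayesian framework and regular models}\label{sec:framework}

Let $\Theta\subset\RR^d$ be open. The observations are independent, take values in a Polish space $\cY$, and have law $P_\theta$, with a jointly measurable density $\ell(y|\theta)$ with respect to a $\sigma$-finite measure $\mu$. We write $P_\theta^k$ and $\ell_k(\mathbf y|\theta)$ for the law and the likelihood of $k$ observations. The Hellinger distance is
\[
h(\theta,\theta')=\big\|\sqrt{\ell(\cdot|\theta)}-\sqrt{\ell(\cdot|\theta')}\big\|_{L^2(\mu)}.
\]
The following assumption is in force throughout.

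\begin{assu}\label{assu:model}
\begin{enumerate}
\item[(i)] The map $\theta\mapsto\sqrt{\ell(\cdot|\theta)}\in L^2(\mu)$ is continuously differentiable, and the Fisher information $\cI(\theta)=4\int\nabla\sqrt\ell\,(\nabla\sqrt\ell)^\top d\mu$ is positive definite.
\item[(ii)] If $P_{\theta_n}\to P_\theta$ weakly, then $\theta_n\to\theta$.
\item[(iii)] The Jeffreys measure $dJ=\sqrt{\det\cI(\theta)}\,d\theta$ has infinite mass.
\end{enumerate}
\end{assu}

Condition (i) defines a regular parametric model \cite{BKRW}, and (ii) is the soundness condition of \cite{CB90}.

\paragraph{Notations}
We fix $\alpha\in(0,1)$ and set $p=1+\alpha$ and $q=1+1/\alpha$. These exponents are conjugate, and $p/q=\alpha$. The spaces $L^p$, $L^q$ and their norms refer to $J$. We denote by $\cR$ the set of Borel, locally bounded and a.e.\ continuous functions on $\Theta$, and by $C_c^+(U)$ the set of non-negative continuous functions with compact support in $U$. A point \emph{tends to the boundary} when it leaves every compact subset of $\Theta$.

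Vague convergence is tested on compactly supported continuous functions, and weak convergence on bounded continuous ones. When the limit has a density, the portmanteau theorem allows the test functions to be only bounded and a.e.\ continuous, with compact support in the vague case. Following \cite{BD}, $\pi_k$ converges \emph{Q-vaguely} to a non-zero measure $\pi$ if $\pi_k/a_k\to\pi$ vaguely for some numbers $a_k>0$. Such a limit is unique up to a constant factor.

\section{Reference priors and optimal sequences}\label{sec:defs}

For finite measures $P,Q$ on $\cY^k$, identified with their densities, let $A(P,Q)=\int P^\alpha Q^{1-\alpha}d\mu^{\otimes k}$. For a finite measure $\sigma$ on $\Theta$, set
\[
P_\sigma^k=\int P_\theta^k\,d\sigma(\theta),\qquad H_k(\sigma)=\int A(P_\sigma^k,P_\theta^k)\,d\sigma(\theta).
\]
The $D_\alpha$-mutual information \cite{VB23} of a probability measure $\pi$ is
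\[
I_{D_\alpha}(\pi|k)=\frac{1-H_k(\pi)}{\alpha(1-\alpha)}.
\]
For a fixed regular prior $\pi=uJ$ on a compact set, and under further conditions on the model, $k^{d\alpha/2}H_k(\pi)$ tends to a constant multiple of $\|u\|_p^p$ \cite{VB23}. Accordingly, a member of a class of priors is a $D_\alpha$-reference prior in the sense of \cite{VB} when, on each set of a compact exhaustion, its normalized restriction minimizes $\|u\|_p$ among the normalized restrictions of the class. It is a quasi reference prior when it is the Q-vague limit of such minimizers.

We maximize before taking the limit. To normalize the problem, let $G$ denote the functional $H_1$ of the Gaussian model $N(x,I_d)$, $x\in\RR^d$, and let $G_L$ be its infimum over the probability measures on $[0,L]^d$. By Lemma~\ref{lem:kappa}, the limit $\kappa=\lim_{L\to\infty}L^{d\alpha}G_L$ exists in $(0,\infty)$. The \emph{deficit} of $\sigma$ is
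\[
E_k(\sigma)=\kappa^{-1}k^{d\alpha/2}H_k(\sigma).
\]
Maximizing $I_{D_\alpha}(\cdot|k)$ is the same as minimizing $E_k$.

Fix Borel sets $\Theta_k\subset\Theta$ such that each compact subset of $\Theta$ lies in $\Theta_k$ for all large $k$. The choice $\Theta_k=\Theta$ is allowed. Given $g\in\cR^r$ and levels $c_k\in\RR^r$, let
\[
\cP_k=\Big\{\pi\text{ probability measure on }\Theta_k:\ \int g\,d\pi=c_k\Big\},\qquad E_k^\ast=\inf_{\cP_k}E_k.
\]

\begin{defi}[Optimal sequence]
A sequence $\pi_k\in\cP_k$, defined for large $k$, is \emph{optimal} if $E_k(\pi_k)\le(1+o(1))E_k^\ast$.
\end{defi}

Every sequence of exact maximizers of $I_{D_\alpha}(\cdot|k)$ over $\cP_k$ is optimal. Exact maximizers exist when $\Theta_k$ is compact, $g$ is continuous and $\cP_k\neq\emptyset$, because $H_k$ is then weakly continuous by \eqref{eq:coupling} below.

\begin{defi}[Effective volume]
Let $E_k^0$ be the infimum of $E_k$ over all probability measures on $\Theta_k$. The \emph{effective volume} of $\Theta_k$ is $V_k=(E_k^0)^{-1/\alpha}\in(0,\infty]$.
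\end{defi}

This quantity does not depend on the constraint. If the $\Theta_k$ are compact, have negligible boundaries and grow slowly enough, then $V_k\sim J(\Theta_k)$; see the end of Section~\ref{sec:scaling}.

\section{Constrained optimal sequences}\label{sec:results}

\subsection{Motivations}\label{sec:motiv}

For a positive $g\in\cR$, we write
\[
Z=\int g^{1/\alpha}dJ,\qquad B=\int g^{1+1/\alpha}dJ,\qquad \bar g=\esssup g,
\]
and we define the \emph{critical level} by $c^\ast=B/Z$ if $Z<\infty$ and $c^\ast=0$ otherwise. When $Z<\infty$, this is the level used in \cite{BVG}.

Under the main hypothesis $Z,B<\infty$, Theorem 4.7 of \cite{VB} states that $\pi^\ast$ is a $D_\alpha$-reference prior over the positive priors with a finite moment of $g$, or over the proper ones among them. Finiteness of a moment, however, puts no constraint on restrictions to a compact set $K$. If $\chi\in C_c^+(\Theta)$ satisfies $\ind_K\le\chi\le1$, the prior $\chi J+(1-\chi)\pi^\ast$ is positive and proper, has a finite moment, and equals $J$ on $K$. By Jensen's inequality it does strictly better than $\pi^\ast$ on $K$, unless $g$ is a.e.\ constant there. The value of the moment must therefore be prescribed.

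Theorem 4.8 of \cite{VB} prescribes a bounded sequence of values along a compact exhaustion, and assumes that the successive maximizers are positive. This is not yet enough. In the model $N(\theta,1)$, take $g(\theta)=1/(1+|\theta|)$ and prescribe on $[-i,i]$ the mean of $g$ under the uniform law. The hypotheses hold, but every maximizer is uniform and the limit is $J$. The question is thus which levels lead to $\pi^\ast$.

\subsection{Constraints with light tails}

Since the priors may be discrete, the tails of $g$ must be measured at the resolution of the data. For $\psi\ge0$, let
\[
S_k(\psi)=k^{-d/2}\inf\sum_j\sup_{D_j}\psi^q,
\]
where the infimum is over countable Borel partitions $(D_j)$ of $\Theta$ into sets of $h$-diameter at most $k^{-1/2}$.

\begin{defi}
A non-negative $\psi\in\cR$ has \emph{light tails} along $(\Theta_k)$ if
\[
\inf_{K\text{ compact}}\ \limsup_{k\to\infty}S_k(\psi\ind_{\Theta_k\setminus K})=0.
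\]
\end{defi}

This is an analogue of direct Riemann integrability \cite{Feller}. It is implied by the hypothesis $B<\infty$ of \cite{VB} when the supports grow slowly, as the next proposition shows.

\begin{prop}\label{prop:tails}
Let $\psi\in\cR$ be non-negative.
\begin{enumerate}
\item[(a)] If $\psi$ has light tails, then $\psi\in L^q$.
\item[(b)] If $\psi\in L^q$ and $(K_i)$ is a compact exhaustion of $\Theta$, then $\psi$ has light tails along $\Theta_k=K_{i_k}$ whenever $i_k\to\infty$ slowly enough.
\item[(c)] If $\psi$ tends to $0$ at the boundary, then $(\psi-t)_+$ has light tails for every $t>0$, along every $(\Theta_k)$.
\end{enumerate}
\end{prop}

\subsection{Constraints at a fixed level}

For an open set $U\subset\Theta$, consider the convex set of attainable moments
\[
\cC_U=\Big\{\int gv\,dJ:\ v\in C_c^+(U),\ \int v\,dJ=1\Big\}\subset\RR^r.
\]
When $r=1$, its interior is $(\essinf_Ug,\esssup_Ug)$.

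\begin{thm}\label{thm:fixed}
Let $g\in\cR^r$ be such that $(|g|-t)_+$ has light tails for every $t>0$. Suppose that $c_k\to c$, where $c\ne0$ is interior to $\cC_\Theta$. Then the set
\[
\cU_c=\Big\{u\in L^p:\ u\ge0,\ \int u\,dJ\le1,\ \int gu\,dJ=c\Big\}
\]
contains exactly one element of the form
\begin{equation}\label{eq:form}
u_c=(\lambda\cdot g-\tau)_+^{1/\alpha},\qquad\lambda\in\RR^r,\quad\tau\ge0,\quad\tau\Big(1-\int u_c\,dJ\Big)=0.
\end{equation}
Optimal sequences exist, each of them converges vaguely to $u_cJ$, and $E_k^\ast\to\|u_c\|_p^p$.
\end{thm}

The proof is in Section~\ref{sec:proofFixed}. The normalization becomes an inequality because an improper Jeffreys prior leaves room to spread mass at a vanishing cost. With one constraint, this produces a transition at $c^\ast$.

\begin{cor}\label{cor:one}
Let $g\in\cR$ be positive, and suppose that $(g-t)_+$ has light tails for every $t>0$. Let $c_k\to c\in(0,\bar g)$ and let $(\pi_k)$ be optimal.
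\begin{enumerate}
\item[(a)] If $c<c^\ast$, then $\pi_k\to(c/B)g^{1/\alpha}J$ vaguely, and the mass $1-c/c^\ast$ escapes to the boundary.
\item[(b)] If $c=c^\ast$, then $\pi_k\to g^{1/\alpha}J/Z$ weakly.
\item[(c)] If $c>c^\ast$, then $\pi_k$ converges weakly to a probability measure proportional to $(g-t)_+^{1/\alpha}J$, with $t>0$. Its density vanishes on a set of infinite Jeffreys measure.
\end{enumerate}
\end{cor}

\subsection{Constraints that lead to the prior $Jg^{1/\alpha}$}

An improper $\pi^\ast$ can only be reached with levels that tend to $0$. The part of the prior that remains in a compact set is then small, and its contribution to the deficit competes with that of the escaping mass. Our main theorem locates the threshold.

\begin{thm}\label{thm:main}
Let $g\in\cR$ be positive with light tails. Suppose that the classes $\cP_k$ are non-empty, that $\limsup c_k<\bar g$, and that $\log c_k=o(k)$. Then optimal sequences exist, and the following statements are equivalent.
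\begin{enumerate}
\item[(i)] Every optimal sequence converges Q-vaguely to $Jg^{1/\alpha}$.
\item[(ii)] $\displaystyle\limsup_{k\to\infty}c_k\le c^\ast$ and $\displaystyle\liminf_{k\to\infty}c_k^{1+1/\alpha}V_k>0$.
\end{enumerate}
When they hold,
\begin{equation}\label{eq:value}
E_k^\ast=V_k^{-\alpha}+\big(B^{-\alpha}+o(1)\big)c_k^{1+\alpha},
\end{equation}
and every optimal sequence satisfies
\begin{equation}\label{eq:limit}
\pi_k/c_k\longrightarrow g^{1/\alpha}J/B\quad\text{vaguely}.
\end{equation}
In that case, let $\mathbf y\in\cY^n$ be a sample whose likelihood $\ell_n(\mathbf y|\cdot)$ is a.e.\ continuous, not a.e.\ zero, and bounded by a multiple of $g$. Then its posterior under $Jg^{1/\alpha}$ is proper, and it is the weak limit of its posteriors under $\pi_k$.
\end{thm}

The proof is in Section~\ref{sec:proofMain}. Our last result, proved in Section~\ref{sec:proofWhole}, shows that integrability alone cannot replace a tail condition when the whole space is used.

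\begin{thm}\label{thm:whole}
Let $\Theta_k=\Theta$. Suppose that, for each $\theta$, $h(\theta,\theta')\to\sqrt2$ as $\theta'$ tends to the boundary. Then $V_k=\infty$ for every $k$. Moreover, let $g\in\cR$ be positive with $Z,B<\infty$, and let $c_k=c^\ast$. If $g$ tends to $0$ at the boundary, optimal sequences exist and all of them converge weakly to $g^{1/\alpha}J/Z$. Otherwise, no optimal sequence does.
\end{thm}

\section{Discussions}\label{sec:discussion}

Corollary~\ref{cor:one} gives a theoretical basis to the level chosen in \cite{BVG}: $c^\ast$ is the only fixed level in $(0,\bar g)$ at which the maximizers converge weakly to $\pi^\ast$. In practice this level is estimated, and errors in the two directions have different effects. A lower level preserves the shape of the limit, as well as the posteriors covered by Theorem~\ref{thm:main}. A higher level removes the tails of the limit.

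Several tools in our proofs come from other fields. The passage from a superadditive functional to an integral through a constant defined on cubes follows the proof of Zador's quantization theorem \cite{GL}, and its abstract version for short-range interactions \cite{HSV}. Truncated powers such as \eqref{eq:form} are classical solutions of convex moment problems \cite{BL}. It is also known that limits of minimizing sequences in such problems can lose a constraint \cite{CM}. What we add is the connection between these limit problems and the constrained finite-sample information on a non-compact space, and the analysis of vanishing levels.

Our results have limits. We do not compute $\kappa$, which has no effect on the limiting priors or on condition (ii). We identify the limit of optimal sequences, and do not claim that the constant sequence $\pi^\ast$ is one of them. When the second inequality in (ii) fails, we show that some optimal sequence does not converge to $\pi^\ast$, but we do not decide what the exact maximizers do. Exponentially small levels are not treated.

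\section{Two examples}\label{sec:examples}

\paragraph{A proper prior for the two-piece normal model}
The example of \cite{VB} is the model of Rubio and Steel \cite{RS}. With $\theta=(\xi,s_1,s_2)\in\RR\times(0,\infty)^2$, its Gaussian version has likelihood
\[
\ell(y|\theta)=\frac{\sqrt{2/\pi}}{s_1+s_2}\exp\Big(-\frac{(y-\xi)_-^2}{2s_1^2}-\frac{(y-\xi)_+^2}{2s_2^2}\Big).
\]
In the coordinates $s=s_1+s_2$ and $w=s_1/s$, its Jeffreys measure is proportional to $d\xi\,ds\,dw/(s^2w(1-w))$, and the Jeffreys posterior is improper \cite{RS}. Assumption~\ref{assu:model}(i) follows from dominated convergence and the linear independence of the three scores. For (ii), tightness keeps the parameters bounded, a vanishing scale gives a limit law without full support, and the model is identifiable.

For $\eps>0$, the function
\[
g(\theta)=\Big(\frac{w(1-w)}{s}\exp\Big(-\frac{1+\xi^2}{2s^2}\Big)\Big)^{\eps}
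\]
tends to $0$ at the boundary. Integrating in $w$, $\xi$ and $s$ shows that, for $t>0$, $\int g^{t/\eps}dJ$ is a constant multiple of
\[
z(t)=\frac{\Gamma(t)^2\,\Gamma(t/2)}{\Gamma(2t)}\,2^{t/2}\,t^{-(t+1)/2}.
\]
Hence $c^\ast=z(\gamma+\eps)/z(\gamma)$, where $\gamma=\eps/\alpha$. At this level, by Corollary~\ref{cor:one}, all optimal sequences on the whole space converge weakly to the following prior. The variable $w$ is $\mathrm{Beta}(\gamma,\gamma)$ and independent of $(\xi,s)$, the variable $s^{-2}$ is Gamma with shape and rate $\gamma/2$, and $\xi$ given $s$ is $N(0,s^2/\gamma)$. If a sample contains two distinct values, its likelihood is bounded and continuous, so the posteriors converge too.

\paragraph{An improper prior for a normal mean}
In the model $N(\theta,I_d)$, take $g(\theta)=(1+|\theta|)^{-a}$ with $\alpha d/(1+\alpha)<a\le\alpha d$. Then $B<\infty=Z$, so $c^\ast=0$. Partitions into cubes of side $(dk)^{-1/2}$ show that $g$ has light tails along every $(\Theta_k)$. For $\Theta_k=[-R_k,R_k]^d$ with $R_k\to\infty$, sufficiency of the sample mean gives $E_k^0=\kappa^{-1}k^{d\alpha/2}G_{2R_k\sqrt k}$, so that $V_k\sim(2R_k)^d$. For levels as in Theorem~\ref{thm:main}, all optimal sequences therefore converge Q-vaguely to $(1+|\theta|)^{-a/\alpha}d\theta$ if and only if
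\[
c_k\to0\qquad\text{and}\qquad\liminf_{k\to\infty}c_kR_k^{d\alpha/(1+\alpha)}>0.
\]
For $\Theta_k=\RR^d$, the second condition disappears. The posterior statement applies to every non-empty sample.

\section{Detailed proofs}\label{sec:proofs}

All the asymptotic statements below also hold along subsequences of sample sizes, with the same proofs.

\subsection{Elementary bounds}

Set $\beta=\min(\alpha,1-\alpha)$ and $X_k(\sigma,\sigma')=\int A(P_\sigma^k,P_\theta^k)\,d\sigma'(\theta)$. This quantity is homogeneous of degree $\alpha$ in $\sigma$ and linear in $\sigma'$, so $H_k(t\sigma)=t^pH_k(\sigma)$. Since $x\mapsto x^\alpha$ is increasing and subadditive,
\begin{equation}\label{eq:super}
\sum_iH_k(\sigma_i)\le H_k\Big(\sum_i\sigma_i\Big)\le\sum_iH_k(\sigma_i)+\sum_{i\ne j}X_k(\sigma_i,\sigma_j).
\end{equation}
In particular $H_k$ is increasing. For probability densities, the Cauchy--Schwarz and H\"older inequalities give $(\int\sqrt{PQ})^2\le A(P,Q)\le(\int\sqrt{PQ})^{2\beta}$. With $h=h(\theta,\theta')$, we get
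\begin{equation}\label{eq:affinity}
(1-h^2/2)^{2k}\le A(P_\theta^k,P_{\theta'}^k)\le(1-h^2/2)^{2\beta k}\le e^{-\beta kh^2}.
\end{equation}
The left side is at least $1/4$ when $kh^2\le1$. As $A$ is concave in its first argument,
\begin{equation}\label{eq:small}
H_k(\ind_D\sigma)\ge\sigma(D)^p/4\quad\text{if $D$ has $h$-diameter at most $k^{-1/2}$}.
\end{equation}
For probability densities, H\"older's inequality also gives
\begin{equation}\label{eq:holder}
|A(P,Q)-A(P',Q')|\le\Big(\int|P-P'|\Big)^\alpha+\Big(\int|Q-Q'|\Big)^{1-\alpha}.
\end{equation}
Recall that $\int|P_\theta^k-P_{\theta'}^k|\le2\sqrt k\,h(\theta,\theta')$. If two probability measures $\sigma,\sigma'$ have a coupling under which $\sqrt k\,h$ has mean at most $\eta\le1$, then \eqref{eq:holder} and Jensen's inequality yield
\begin{equation}\label{eq:coupling}
|H_k(\sigma)-H_k(\sigma')|\le4\eta^\beta.
\end{equation}

\begin{lem}\label{lem:sep}
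Let $K\subset U\subset\Theta$, with $K$ compact and $U$ open. There are $C,\delta>0$ such that $X_k(\sigma,\sigma')+X_k(\sigma',\sigma)\le Ce^{-\delta k}$ for all $k$ and all measures $\sigma$ on $K$ and $\sigma'$ on $\Theta\setminus U$ of mass at most $1$.
\end{lem}

\begin{proof}
We build tests as in \cite{CB90}. Let $\theta_0\in K$. By Assumption~\ref{assu:model}(ii), there are finitely many bounded continuous functions $f_i$ and $\eta>0$ such that $\Delta(\theta)=\max_i|P_\theta f_i-P_{\theta_0}f_i|\ge3\eta$ for all $\theta\notin U$. Consider the event that the empirical mean of each $f_i$ is within $2\eta$ of $P_{\theta_0}f_i$. By Hoeffding's inequality, its probability is exponentially small uniformly outside $U$, and exponentially close to $1$ uniformly on the neighborhood $\{\Delta<\eta\}$ of $\theta_0$.

Cover $K$ by finitely many such neighborhoods and let $T$ be the union of the corresponding events. Then $P_\sigma^k(T^c)$ and $P_{\sigma'}^k(T)$ are exponentially small, uniformly in $\sigma,\sigma'$, Dirac masses included. The lemma follows from $A(P,Q)\le P(T)^\alpha Q(T)^{1-\alpha}+P(T^c)^\alpha Q(T^c)^{1-\alpha}$.
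\end{proof}

\begin{lem}\label{lem:kappa}
As $L\to\infty$, $L^{d\alpha}G_L$ tends to a limit $\kappa\in(0,\infty)$.
\end{lem}

\begin{proof}
Cover $[0,L']^d$ by $n=\lceil L'/L\rceil^d$ translates of $[0,L]^d$, and split a probability measure accordingly into pieces of masses $m_i$. Since $\sum m_i^p\ge n^{-\alpha}$, translation invariance and \eqref{eq:super} give $G_{L'}\ge n^{-\alpha}G_L$. Thus $\liminf_{L'\to\infty}L'^{d\alpha}G_{L'}\ge L^{d\alpha}G_L$ for every $L$, so the limit exists and equals the supremum. It is positive by \eqref{eq:small} applied with a small $L$. Under the uniform prior the marginal density is at most $L^{-d}$. Hence $L^{d\alpha}G_L\le\int\phi^{1-\alpha}<\infty$, where $\phi$ is the standard normal density.
\end{proof}

\subsection{The deficit on compact sets}\label{sec:scaling}

\begin{lem}\label{lem:local}
Fix $\theta_0\in\Theta$ and $L>0$, and set $M=\cI(\theta_0)^{-1/2}$. For a probability measure $\zeta$ on $[0,L]^d$, let $\zeta_{k,\theta}$ be its image under $x\mapsto\theta+k^{-1/2}Mx$. Then $\sup_\zeta|H_k(\zeta_{k,\theta})-G(\zeta)|\to0$ as $k\to\infty$ and $\theta\to\theta_0$ jointly.
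\end{lem}

\begin{proof}
The distance $h$ is locally bounded by a multiple of the Euclidean distance. The probability measures on $[0,L]^d$ are compact for the Wasserstein distance $W_1$, and those with finite support are dense. By \eqref{eq:coupling}, it therefore suffices to treat a fixed $\zeta=\sum_{i\le n}z_i\delta_{x_i}$ and a sequence $\theta_k\to\theta_0$.

We use the uniform local asymptotic normality of regular models \cite[Proposition 2.1.2]{BKRW}, in the following form. Under $P_{\theta_k}^k$, the ratios
\[
W_{k,i}=\ell_k(\cdot|\theta_k+k^{-1/2}Mx_i)/\ell_k(\cdot|\theta_k)
\]
converge jointly in law to $W_i=\exp(x_i\cdot N-|x_i|^2/2)$, where $N\sim N(0,I_d)$. Since $\mathbb EW_{k,i}\le1=\mathbb EW_i$, Fatou's lemma gives $\mathbb EW_{k,i}\to1$, and the ratios are uniformly integrable.

The function $\Psi(t)=(\sum z_it_i)^\alpha\sum z_it_i^{1-\alpha}$ is continuous, homogeneous of degree $1$, and at most $\sum t_i$. The quantity $H_k(\zeta_{k,\theta_k})$ is the integral of $\Psi$ evaluated at the $n$ likelihoods. The set $\{\ell_k(\cdot|\theta_k)=0\}$ contributes at most $\sum_i(1-\mathbb EW_{k,i})\to0$. Its complement contributes $\mathbb E\Psi(W_k)\to\mathbb E\Psi(W)=G(\zeta)$.
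\end{proof}

\begin{lem}\label{lem:cube}
Let $\eps\in(0,1)$. Each $\theta_0\in\Theta$ has an open neighborhood $O$ such that, for every closed cube $D\subset O$ and all $k$ large enough (depending on $D$):
\begin{enumerate}
\item[(a)] every probability measure $\sigma$ on $D$ satisfies $E_k(\sigma)\ge(1-\eps)J(D)^{-\alpha}$;
\item[(b)] some probability measure $\sigma$ on $D$ satisfies $E_k(\sigma)\le(1+\eps)J(D)^{-\alpha}$;
\item[(c)] $D$ has a Borel partition into at most $2d^{d/2}k^{d/2}J(D)$ sets of $h$-diameter at most $k^{-1/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $M=\cI(\theta_0)^{-1/2}$. The derivative of the root likelihood at $\theta_0$ in the direction $v$ has norm $|M^{-1}v|/2$. On a small ball $O$ around $\theta_0$ we therefore have
\begin{equation}\label{eq:bilip}
\tfrac14|M^{-1}(\theta-\theta')|\le h(\theta,\theta')\le|M^{-1}(\theta-\theta')|.
\end{equation}
For $T>0$, tile $\RR^d$ by the sets $k^{-1/2}M(Tz+[0,T)^d)$, $z\in\mathbb Z^d$. The number of tiles that meet $D$ and the number of tiles contained in $D$ are both equivalent to
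\begin{equation}\label{eq:count}
k^{d/2}T^{-d}J_0(D),\qquad\text{where }J_0(D)=\sqrt{\det\cI(\theta_0)}\,\mathrm{Leb}(D).
\end{equation}
The ratio $J_0(D)/J(D)$ is uniformly close to $1$ when $O$ is small. Taking $T=d^{-1/2}$ proves (c). For (a) and (b) we choose, in this order, $\eta>0$ small, $L$ large, $O$ small and $k$ large.

(a) Take $T=L$, and let $n$ be the number of tiles that meet $D$. By Lemmas~\ref{lem:kappa} and~\ref{lem:local}, every probability measure on one of them has $H_k\ge(1-\eta)\kappa L^{-d\alpha}$. By \eqref{eq:super}, $H_k(\sigma)\ge(1-\eta)\kappa L^{-d\alpha}n^{-\alpha}$. Now use \eqref{eq:count}.

(b) Fix $b>d\alpha/\beta$. Take a probability measure on $[0,L]^d$ that attains $G_L$ up to $o(L^{-d\alpha})$, and round all coordinates down to multiples of $L^{-b}$. By \eqref{eq:coupling}, the resulting measure $\zeta$ satisfies $G(\zeta)=(\kappa+o(1))L^{-d\alpha}$ as $L\to\infty$. It has at most $N_L=(1+L^{1+b})^d$ atoms.

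Take $T=L+\sqrt L$. In each of the $n$ tiles contained in $D$, put the copy $\zeta_{k,\theta}$ of $\zeta$ based at the corner $\theta=k^{-1/2}TMz$ of the tile. Let $\sigma$ be the average of these copies. By Lemma~\ref{lem:local}, each copy has $H_k\le(1+\eta)\kappa L^{-d\alpha}$. If the indices of two tiles differ by $z\ne0$, the atoms of the two copies satisfy $kh^2\ge L|z|_\infty^2/16$, by \eqref{eq:bilip}. Subadditivity of $x^\alpha$ over the atoms, together with \eqref{eq:super} and \eqref{eq:affinity}, gives
\[
H_k(\sigma)\le n^{-\alpha}\Big((1+\eta)\kappa L^{-d\alpha}+N_L\sum_{z\ne0}e^{-\beta L|z|_\infty^2/16}\Big).
\]
For $L$ large, the right side is at most $(1+2\eta)\kappa(nT^d)^{-\alpha}$. We conclude with \eqref{eq:count}.
\end{proof}

\begin{prop}\label{prop:scaling}
\begin{enumerate}
\item[(a)] For $\psi\in C_c^+(\Theta)$, we have $\int\psi\,d\sigma\le(\|\psi\|_q+o(1))E_k(\sigma)^{1/p}$, uniformly over finite measures $\sigma$.
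\item[(b)] There are finite measures $\omega_k$, converging vaguely to $J$, such that $\limsup E_k(v\omega_k)\le\|v\|_p^p$ for every $v\in C_c^+(\Theta)$.
\item[(c)] If $\psi\in\cR$ is non-negative with compact support, then $\limsup S_k(\psi)\le2d^{d/2}\|\psi\|_q^q$.
\end{enumerate}
\end{prop}

\begin{proof}
Given a compact set and $\eps$, Lemma~\ref{lem:cube} applies to all sufficiently small dyadic cubes that meet the set, by the Lebesgue number lemma.

(a) Cover the support of $\psi$ by such cubes $D$, of a common side. Let $m_D$ be the $\sigma$-mass of the half-open version of $D$. By H\"older's inequality,
\[
\int\psi\,d\sigma\le\Big(\sum_DJ(D)\sup_D\psi^q\Big)^{1/q}\Big(\sum_Dm_D^pJ(D)^{-\alpha}\Big)^{1/p}.
\]
For large $k$, the last sum is at most $E_k(\sigma)/(1-\eps)$, by Lemma~\ref{lem:cube}(a) and \eqref{eq:super}. The first sum is an upper Darboux sum, which tends to $\|\psi\|_q^q$ as the side tends to $0$.

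(c) The same Darboux sums converge for a bounded and a.e.\ continuous $\psi$. Apply Lemma~\ref{lem:cube}(c) in each cube. The rest of $\Theta$ is partitioned into small sets on which $\psi=0$.

(b) Let $(K_n)$ be a compact exhaustion. For $n\ge2$, cover $K_n$ by dyadic cubes $D$ of a common side at most $1/n$, to which Lemma~\ref{lem:cube} applies with $\eps=1/n$. In the interior of each $D$, choose a closed cube $D'$ with $J(D)\le(1+1/n)J(D')$. Let $\sigma_{k,D}$ be the measure on $D'$ given by Lemma~\ref{lem:cube}(b), and set $\omega_{k,n}=\sum_DJ(D)\sigma_{k,D}$.

For fixed $n$, the cross terms between these finitely many pieces are exponentially small, by Lemma~\ref{lem:sep}. By \eqref{eq:super} and monotonicity, there is thus $k_n$ such that, for $k\ge k_n$ and every $v\in C_c^+(\Theta)$,
\[
E_k(v\omega_{k,n})\le(1+1/n)^2\sum_DJ(D)\sup_Dv^p+\frac1n\sup v^p.
\]
Set $\omega_k=\omega_{k,n(k)}$, where $n(k)\to\infty$ and $k\ge k_{n(k)}$. The bound on $E_k(v\omega_k)$ follows. Vague convergence holds because each cube receives its Jeffreys mass and the sides tend to $0$.
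\end{proof}

We record two consequences of (a). First, for each compact set $K$ there is $C_K$ such that, for large $k$ and all $\sigma$,
\begin{equation}\label{eq:mass}
\sigma(K)\le C_KE_k(\sigma)^{1/p}.
\end{equation}
A sequence $(\sigma_k)$ with bounded deficits is therefore vaguely relatively compact. Second, if such a sequence converges, then by $L^p$--$L^q$ duality its limit has the form $uJ$, and
\begin{equation}\label{eq:liminf}
\|u\ind_U\|_p^p\le\liminf_kE_k(\ind_U\sigma_k)\quad\text{for every open }U\subset\Theta.
\end{equation}

Finally, let $K$ be compact, with negligible boundary and $J(K)>0$. Apply (a) with $\psi\ge\ind_K$, and (b) with $v$ supported in the interior of $K$ and close to $\ind_K/J(K)$. This shows that the infimum of $E_k$ over the probability measures on $K$ tends to $J(K)^{-\alpha}$. A diagonal argument gives the equivalence $V_k\sim J(\Theta_k)$ announced in Section~\ref{sec:defs}.

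\subsection{Priors with exact moments}

For $c\in\cC_U$, let $F_U(c)$ be the infimum of $\|v\|_p^p$ over $v\in C_c^+(U)$ with $\int v\,dJ=1$ and $\int gv\,dJ=c$. The function $F_U$ is finite and convex, hence continuous in the interior of $\cC_U$.

\begin{lem}\label{lem:exact}
Let $g\in\cR^r$, let $c_k\to c$ with $c$ interior to $\cC_U$, and let $\eps>0$. There are a compact set $K\subset U$ and, for large $k$, probability measures $\sigma_k$ on $K$ such that $\int g\,d\sigma_k=c_k$ and $\limsup E_k(\sigma_k)\le F_U(c)+\eps$.
\end{lem}

\begin{proof}
Choose $v$ attaining $F_U(c)$ up to $\eps/2$. Choose probability densities $v_0,\dots,v_r\in C_c^+(U)$ whose moments are the vertices of a simplex with $c$ in its interior. For $t\in(0,1)$, the densities $w_i=(1-t)v+tv_i$ have the same property. For $t$ small, $w=\max_iw_i$ satisfies $\|w\|_p^p\le F_U(c)+\eps$.

The moments of the probability measures $w_i\omega_k/\int w_i\,d\omega_k$ converge to those of $w_iJ$. For large $k$, some convex combination $\sigma_k$ of these measures thus has moment $c_k$. Since $\sigma_k\le(1+o(1))w\omega_k$, Proposition~\ref{prop:scaling}(b) gives the result.
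\end{proof}

\subsection{Proof of Proposition~\ref{prop:tails}}

For a partition $(D_j)$ as in the definition of $S_k$, \eqref{eq:super} and \eqref{eq:small} give $\sum_j\sigma(D_j)^p\le4H_k(\sigma)$. By H\"older's inequality and $1/q=\alpha/p$,
\[
\int\psi\,d\sigma\le(4\kappa)^{1/p}S_k(\psi)^{1/q}E_k(\sigma)^{1/p}.
\]
Hence, if $\psi$ has light tails, then for every $\eps>0$ there is a compact set $K$ such that, for large $k$,
\begin{equation}\label{eq:tail}
\int_{\Theta\setminus K}\psi\,d\sigma\le\eps E_k(\sigma)^{1/p}\quad\text{for all finite measures $\sigma$ on }\Theta_k.
\end{equation}

(a) Apply \eqref{eq:tail} to $v\omega_k$, with $v\in C_c^+(\Theta\setminus K)$. In the limit, $\int\psi v\,dJ\le\eps\|v\|_p$. Thus $\psi\ind_{\Theta\setminus K}\in L^q$, while $\psi$ is bounded on $K$.

(b) Let $(K_i')$ be an increasing exhaustion by finite unions of closed cubes, with $K_i\subset K_i'$. By Proposition~\ref{prop:scaling}(c), there is $k(i)$ such that, for $k\ge k(i)$ and all $j\le i$,
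\[
S_k(\psi\ind_{K_i'\setminus K_j'})\le2d^{d/2}\int_{\Theta\setminus K_j'}\psi^q\,dJ+1/i.
\]
Any sequence $i_k\to\infty$ with $k\ge k(i_k)$ for large $k$ is suitable.

(c) The function $(\psi-t)_+$ has compact support.\qed

\subsection{Proof of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:one}}\label{sec:proofFixed}

For $t>0$, let $\psi_t=(|g|-t)_+$, which lies in $L^q$ by Proposition~\ref{prop:tails}. Since $|g|\le t+\psi_t$,
\begin{equation}\label{eq:moment}
\int|gu|\,dJ\le t\|u\|_1+\|\psi_t\|_q\|u\|_p.
\end{equation}
The moment is therefore a continuous function on $L^1\cap L^p$.

\paragraph{Missing mass has no cost}
As $J(\Theta)=\infty$, there are $z_n\in C_c^+(\Theta)$ with $\int z_n\,dJ=1$ and $\sup z_n\to0$. Then $\|z_n\|_p\to0$, and $\int|g|z_n\,dJ\to0$ by \eqref{eq:moment}. For later use, note that the normalized measures $z_n\omega_k$ show that
\begin{equation}\label{eq:E0}
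E_k^0\to0.
\end{equation}
Given $u\in\cU_c$, approximate it in $L^1\cap L^p$ by $v_n\in C_c^+(\Theta)$ with $\int v_n\,dJ\le1$. The probability densities $v_n+(1-\int v_n\,dJ)z_n$ tend to $u$ in $L^p$, and their moments tend to $c$. By continuity of $F_\Theta$ at $c$,
\begin{equation}\label{eq:relax}
F_\Theta(c)\le\|u\|_p^p\quad\text{for all }u\in\cU_c.
\end{equation}

\paragraph{Convergence}
By Lemma~\ref{lem:exact}, $\cP_k\ne\emptyset$ for large $k$ and $\limsup E_k^\ast\le F_\Theta(c)$. Let $\pi_k\in\cP_k$ satisfy $E_k(\pi_k)\le E_k^\ast+o(1)$. Such sequences exist, and every optimal sequence is one of them. From any subsequence we can extract another along which $\pi_k\to uJ$ vaguely. Then $\int u\,dJ\le1$ and, by \eqref{eq:liminf},
\[
\|u\|_p^p\le\liminf E_k^\ast\le\limsup E_k^\ast\le F_\Theta(c).
\]
Fix $t,\eps>0$, and let $K$ be given by \eqref{eq:tail} for $\psi_t$. If $\chi\in C_c^+(\Theta)$ and $\ind_K\le\chi\le1$, then for large $k$
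\[
\Big|c_k-\int\chi g\,d\pi_k\Big|\le t+\eps E_k(\pi_k)^{1/p}.
\]
Let $k\to\infty$, then $\chi\uparrow1$, then $t,\eps\to0$. We obtain $\int gu\,dJ=c$, so $u\in\cU_c$. By \eqref{eq:relax}, $u$ minimizes the $L^p$ norm on the convex set $\cU_c$, and $\|u\|_p^p=F_\Theta(c)$. This minimizer is unique by strict convexity; call it $u_c$. The whole sequence thus converges to $u_cJ$, and $E_k^\ast\to\|u_c\|_p^p$. This limit is positive because $c\ne0$, so optimal sequences exist.

\paragraph{Form of the limit}
Let $\Phi(m,c')$ be the infimum of $\|v\|_p^p/p$ over non-negative $v\in L^1\cap L^p$ with $\int v\,dJ\le m$ and $\int gv\,dJ=c'$. This function is convex and non-increasing in $m$. It is finite near $(1,c)$, where $c'/m\in\cC_\Theta$. It therefore has a subgradient $(-\tau,\lambda)$ at $(1,c)$, with $\tau\ge0$. For every non-negative $v\in L^1\cap L^p$,
\[
\frac{\|v\|_p^p}p\ge\frac{\|u_c\|_p^p}p+\tau\Big(1-\int v\,dJ\Big)+\lambda\cdot\Big(\int gv\,dJ-c\Big).
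\]
Taking $v=u_c$ gives $\tau(1-\int u_c\,dJ)=0$. The inequality then says that $u_c$ minimizes $\int\big(v^p/p-(\lambda\cdot g-\tau)v\big)dJ$. The integrand has the unique pointwise minimizer $(\lambda\cdot g-\tau)_+^{1/\alpha}$. Substituting it for $u_c$ on an arbitrary compact set proves \eqref{eq:form}.

Conversely, suppose that $u\in\cU_c$ has the form \eqref{eq:form}. For $v\in\cU_c$, convexity gives
\[
\frac{\|v\|_p^p-\|u\|_p^p}p\ge\int u^\alpha(v-u)\,dJ\ge\int(\lambda\cdot g-\tau)(v-u)\,dJ=\tau\Big(1-\int v\,dJ\Big)\ge0.
\]
Hence $u=u_c$, and the theorem is proved.

\paragraph{One positive constraint}
Since $\psi_{t/2}\in L^q$, we have $J(g>t)<\infty$ for every $t>0$. Thus $J(g\le t)=\infty$, and the interior of $\cC_\Theta$ is $(0,\bar g)$. Moreover $Z<\infty$ implies $B<\infty$, because $g^q\le2g^{1/\alpha}+(2\psi_1)^q$.

If $c\le c^\ast$, the function $(c/B)g^{1/\alpha}$ has moment $c$, has mass $c/c^\ast\le1$, and is of the form \eqref{eq:form} with $\tau=0$. It is therefore $u_c$. Now let $c>c^\ast$. We have $\lambda>0$, since $u_c\ne0$. If $\tau$ were $0$, then $Z$ would be finite and $u_c=(c/B)g^{1/\alpha}$ would have mass greater than $1$. So $\tau>0$ and $u_c$ has mass $1$. To conclude, recall that probability measures which converge vaguely to a probability measure converge weakly.\qed

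\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofMain}

We have $B<\infty$ by Proposition~\ref{prop:tails}. By \eqref{eq:mass} and \eqref{eq:tail}, there is $C$ such that $c_k\le CE_k(\pi)^{1/p}$ for all $\pi\in\cP_k$ and large $k$. Thus $E_k^\ast>0$, and optimal sequences exist. The second inequality in (ii) is equivalent to $E_k^0=O(c_k^p)$. The hypothesis $\log c_k=o(k)$ ensures that the cross terms of Lemma~\ref{lem:sep} contribute $o(c_k^p)$ to a deficit.

\paragraph{Sufficiency: reduction to vanishing levels}
Assume (ii). We prove \eqref{eq:value} and \eqref{eq:limit}; the latter implies (i). By a subsequence argument, we may suppose that $c_k\to c\in[0,c^\ast]$. If $c>0$, both claims follow from Theorem~\ref{thm:fixed}, Corollary~\ref{cor:one} and \eqref{eq:E0}, because $\|(c/B)g^{1/\alpha}\|_p^p=B^{-\alpha}c^p$. So suppose that $c_k\to0$ and $E_k^0\le\Lambda c_k^p$.

\paragraph{Sufficiency: the upper bound}
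Fix $v\in C_c^+(\Theta)$ with $\int gv\,dJ=1$. Let $K$ be given by \eqref{eq:tail} for $g$ and $\eps=\frac12(\Lambda+1)^{-1/p}$. Let $U$ be an open set, relatively compact in $\Theta$, that contains $K$ and the support of $v$.

Choose probability measures on $\Theta_k$ with deficit $E_k^0+o(c_k^p)$. By \eqref{eq:mass}, they give mass $O(c_k)$ to $U$. Conditioning them on $\Theta\setminus U$ yields probability measures $\rho_k$ on $\Theta_k\setminus U$ with
\[
E_k(\rho_k)\le(1+O(c_k))\big(E_k^0+o(c_k^p)\big)=E_k^0+o(c_k^p).
\]
By \eqref{eq:tail}, $b_k=\int g\,d\rho_k\le c_k/2$ for large $k$. Set
\[
t_k=\frac{c_k-b_k}{\int gv\,d\omega_k-b_k\int v\,d\omega_k},\qquad
\tilde\pi_k=t_kv\omega_k+\Big(1-t_k\int v\,d\omega_k\Big)\rho_k.
\]
Then $0<t_k\le(1+o(1))c_k$, and $\tilde\pi_k\in\cP_k$ for large $k$. By \eqref{eq:super}, Lemma~\ref{lem:sep} and Proposition~\ref{prop:scaling}(b),
\[
E_k(\tilde\pi_k)\le E_k^0+\big(\|v\|_p^p+o(1)\big)c_k^p.
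\]
The infimum of $\|v\|_p^p$ over the admissible $v$ is $\|g\|_q^{-p}=B^{-\alpha}$. Hence
\begin{equation}\label{eq:upper}
E_k^\ast\le E_k^0+\big(B^{-\alpha}+o(1)\big)c_k^p.
\end{equation}

\paragraph{Sufficiency: identification of the limit}
Let $(\pi_k)$ be optimal. By \eqref{eq:upper}, $E_k^\ast=O(c_k^p)$, so $E_k(\pi_k)=E_k^\ast+o(c_k^p)$. The measures $\nu_k=\pi_k/c_k$ thus have bounded deficits. Consider a subsequence along which $\nu_k\to uJ$ vaguely. We have $\int g\,d\nu_k=1$, and \eqref{eq:tail} holds whatever the total mass of $\nu_k$. Therefore $\int gu\,dJ=1$.

Let $U$ be any open set that is relatively compact in $\Theta$. By \eqref{eq:mass}, $\pi_k(U)=O(c_k)$. By \eqref{eq:super} and the definition of $E_k^0$,
\[
E_k(\pi_k)\ge c_k^pE_k(\ind_U\nu_k)+(1-\pi_k(U))^pE_k^0=c_k^pE_k(\ind_U\nu_k)+E_k^0-o(c_k^p).
\]
Combine this with \eqref{eq:liminf} and \eqref{eq:upper}, and let $U$ increase to $\Theta$. Along the subsequence,
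\[
\|u\|_p^p\le\liminf\frac{E_k^\ast-E_k^0}{c_k^p}\le\limsup\frac{E_k^\ast-E_k^0}{c_k^p}\le B^{-\alpha}.
\]
It follows that $1=\int gu\,dJ\le\|g\|_q\|u\|_p\le1$. Equality in H\"older's inequality forces $u=g^{1/\alpha}/B$ and $\|u\|_p^p=B^{-\alpha}$. Every subsequence has a further subsequence of the kind considered, so \eqref{eq:value} and \eqref{eq:limit} hold.

\paragraph{Posteriors}
By \eqref{eq:limit}, the probability measures $g\pi_k/c_k$ converge vaguely, hence weakly, to the probability measure $g^qJ/B$. For a bounded continuous $f$, the function $f\ell_n(\mathbf y|\cdot)/g$ is bounded and a.e.\ continuous. Thus
\[
\frac1{c_k}\int f\,\ell_n(\mathbf y|\cdot)\,d\pi_k\longrightarrow\frac1B\int f\,\ell_n(\mathbf y|\cdot)\,g^{1/\alpha}dJ.
\]
For $f=1$ the limit is finite and positive. Taking ratios gives the convergence of the posteriors.

\paragraph{Necessity}
Assume (i), and let $(\pi_k)$ be optimal. If $\limsup c_k>c^\ast$, then $c_k\to c\in(c^\ast,\bar g)$ along a subsequence. Corollary~\ref{cor:one}(c) then gives a non-zero limit that is not proportional to $Jg^{1/\alpha}$. This contradicts (i).

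Suppose now that $E_k^0/c_k^p\to\infty$ along a subsequence. We construct an optimal sequence that violates (i). Since $B<\infty=J(\Theta)$, the function $g$ is not a.e.\ constant. Choose a finite union $U$ of open balls, relatively compact in $\Theta$, on which it is not a.e.\ constant. By (i),
\[
c_k'=\int g\,d\pi_k(\cdot|U)\longrightarrow\frac{\int_Ug^q\,dJ}{\int_Ug^{1/\alpha}dJ}.
\]
This limit is positive and interior to $\cC_U$. In particular $\pi_k(U)\le c_k/c_k'=O(c_k)$. Lemma~\ref{lem:exact} gives probability measures $\sigma_k$ on a compact set $K\subset U$, with moments $c_k'$ and bounded deficits. The measure
\[
\pi_k'=\ind_{\Theta\setminus U}\pi_k+\pi_k(U)\sigma_k
\]
belongs to $\cP_k$ for large $k$. By \eqref{eq:super} and Lemma~\ref{lem:sep}, $E_k(\pi_k')\le E_k(\pi_k)+O(c_k^p)$. Along the subsequence $c_k^p=o(E_k^\ast)$, because $E_k^\ast\ge E_k^0$. Replacing $\pi_k$ by $\pi_k'$ along it therefore leaves the sequence optimal. Infinitely many of its terms now vanish on the non-empty open set $U\setminus K$, so it does not converge Q-vaguely to $Jg^{1/\alpha}$. This contradicts (i).\qed

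\subsection{Proof of Theorem~\ref{thm:whole}}\label{sec:proofWhole}

Fix $k$, a finite measure $\sigma$ and $m>0$. We claim that, as $\theta$ tends to the boundary,
\begin{equation}\label{eq:atom}
\limsup H_k(\sigma+m\delta_\theta)\le H_k(\sigma)+m^p.
\end{equation}
Indeed, $X_k(\delta_\theta,\sigma)\to0$ by \eqref{eq:affinity} and dominated convergence. If $\sigma$ has finite support, $X_k(\sigma,\delta_\theta)=A(P_\sigma^k,P_\theta^k)\to0$ by subadditivity. This extends to every $\sigma$ by \eqref{eq:holder}, since $\theta\mapsto P_\theta^k$ is continuous in total variation and $P_\sigma^k$ is thus a limit of finite mixtures. So \eqref{eq:atom} follows from \eqref{eq:super}. Adding $N$ atoms of mass $1/N$ one at a time, we get a probability measure with $H_k\le2N^{-\alpha}$. Hence $E_k^0=0$ and $V_k=\infty$.

Since $B<\infty=J(\Theta)$, the function $g$ is not a.e.\ constant, and its essential infimum outside any compact set is $0$. In particular $c^\ast$ is interior to $\cC_\Theta$. If $g$ tends to $0$ at the boundary, the conclusion follows from Proposition~\ref{prop:tails}(c), Theorem~\ref{thm:fixed} and Corollary~\ref{cor:one}(b).

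Otherwise, let $g_+\in(0,\infty]$ be the upper limit of $g$ at the boundary. Around a continuity point at which $g<g_+$, choose an open ball $U$, relatively compact in $\Theta$, with $\sup_Ug<g_+$. Suppose that an optimal sequence $(\pi_k)$ converges weakly to $g^{1/\alpha}J/Z$. Fix $k$ large enough that $m=\pi_k(U)>0$, and set
\[
\sigma=\ind_{\Theta\setminus U}\pi_k,\qquad\gamma=\int g\,d\pi_k(\cdot|U)\in(0,g_+).
\]
Outside every compact set, $g$ takes values below $\gamma$ and values above $\gamma$. By repeated use of \eqref{eq:atom}, we find measures $\rho^-$ on $\{g<\gamma\}$ and $\rho^+$ on $\{g>\gamma\}$, each made of $N$ atoms of mass $m/N$, such that
\[
H_k(\sigma+\rho^-+\rho^+)\le H_k(\sigma)+3m^pN^{-\alpha}.
\]
Some convex combination $\rho$ of $\rho^-$ and $\rho^+$ has moment $m\gamma$. Then $\sigma+\rho\in\cP_k$ and $\rho\le\rho^-+\rho^+$. Letting $N\to\infty$ and using \eqref{eq:super}, we obtain
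\[
E_k^\ast\le E_k(\sigma)\le E_k(\pi_k)-E_k(\ind_U\pi_k).
\]
The sequence $(E_k^\ast)$ is bounded by Lemma~\ref{lem:exact}, which needs no tail condition. Optimality thus forces $E_k(\ind_U\pi_k)\to0$. By \eqref{eq:mass}, $\pi_k(U)\to0$, which contradicts the assumed convergence.\qed

\section{Conclusion}\label{sec:conclusion}

The prior $Jg^{1/\alpha}$ arises from the finite-sample information criterion, with no regularity imposed on the competing priors. For a constraint with light tails and levels that are not exponentially small, it is the limit of all optimal sequences exactly when the levels lie asymptotically between a constant multiple of $V_k^{-\alpha/(1+\alpha)}$ and the critical level $c^\ast$. The behavior of exact maximizers below this window, and the rate of convergence inside it, remain to be determined.

\end{document}
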